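# How Random Is a Random Deep Network? Independence up to the Number of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network with i.i.d. Gaussian weights is a standard model of a typical layered function. Das, Gollapudi, Kumar and Panigrahy asked whether such a network, with sign activations, behaves like a hash function. As evidence, they showed that at width $n$ its outputs on about $n^{1/4}$ inputs are nearly independent. Counting excludes independence only beyond order $N\log N$ inputs, where $N\approx n^2L$ is the number of weights at depth $L$.

We settle the statistical, non-adaptive form of this question up to logarithmic factors. For all depths between $C\log n$ and $e^{c\sqrt n}$, the outputs on any $cN/\log^2N$ inputs, no two equal or antipodal, are within $3/N$ in total variation of independent fair bits.

It follows that a typical network is as expensive to learn as the worst one, up to logarithms. Its Bayes error after $k$ examples is $\widetilde\Theta(\min\{1,N/k\})$, and learning it requires $\widetilde\Omega(N)$ membership queries. It is also incompressible: a threshold circuit of any depth needs $\widetilde\Omega(N)$ wires to have constant correlation with it.

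## 1 Introduction

Classical learning theory measures a threshold network by its number of weights $N$. The VC dimension is $O(N\log N)$ (Baum and Haussler, 1989), and this order is attained using carefully chosen weights (Maass, 1994). Whether a *typical* network makes use of its weights is a separate matter. A composition of random maps can discard information, so a long composition may compute a much simpler function than its size suggests.

**Why ask about independence.** Das et al. (2020) proved statistical query lower bounds for deep sign networks with Gaussian weights, and asked whether these networks are cryptographic hash functions. An unconditional proof of computational pseudorandomness would imply $\mathsf P\ne\mathsf{NP}$. They therefore studied its usual statistical counterpart: *on how many inputs are the outputs jointly close to independent fair bits?*

For $k$ inputs and width $n$ they obtained error $\widetilde O(k^2/\sqrt n)$. This reaches $k\approx n^{1/4}$ and does not improve with depth. Their proof takes its randomness from the output neuron, and no argument of that kind can pass $k=O(n)$, the capacity of one neuron (Cover, 1965).

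**The coupled walk and repulsion.** Our starting point is the analysis of deep Gaussian processes by Kozdoba and Mannor (2026). They follow many inputs through the same random layers. Each pairwise distance is a scalar Markov chain, and below a bandwidth threshold its logarithm drifts upwards near zero distance. This drives the whole configuration into a separated region, where the next layer is non-degenerate. Convergence in total variation follows for any number of inputs.

We use the same two ingredients, repulsion and non-degeneracy on separated configurations. The second needs a new form. A Gaussian process layer has a joint density on any number of distinct inputs, whereas a finite layer reaches only a tiny fraction of the configurations of $k\gg n$ points. We show that it is still non-degenerate *one point at a time*. Given a neuron's values on $k$ inputs, any guess of its value on another input fails with probability at least $n/k$, up to a logarithm.

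**Independence up to the number of weights.** There are $nL$ neurons, so some neuron is guessed wrongly as long as $k\ll n^2L$. Repulsion then amplifies that single bit until the output is unpredictable. Every layer contributes to this argument, which is why the full parameter count appears.

**Summary of contributions.** We prove (i) that the largest $k$ for which the network is almost $k$-wise independent lies between $cN/\log^2N$ and $CN\log N$; (ii) bounds on its Bayes learning curve that match up to logarithms; and (iii) near-optimal lower bounds for membership queries and for compression. The main tool is a lower bound on the leave-one-out error of a random halfspace on a fixed point set. We make no claim about computational pseudorandomness.

**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results and sketches the arguments. Section 5 lists open questions, and Appendix A contains the full proofs.

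## 2 Previous Work

**Learning random networks.** Agarwal et al. (2021) extend the statistical query bounds of Das et al. to general normalised activations. Daniely et al. (2023) give a polynomial-time approximation scheme for constant depth and Lipschitz activations. On the statistical side, Jeon and Van Roy (2022) bound the Bayesian sample complexity of deep networks from above. Cui et al. (2023) and Camilli et al. (2025) characterise Bayes-optimal learning at fixed depth when the sample size is proportional to the width. We know of no earlier average-case lower bound of order $n^2L$, up to logarithms, for deep Gaussian networks.

**Wide limits.** Mozeika et al. (2020) study the Boolean function computed by a deep random network, with the width sent to infinity first. Quantitative central limit theorems, such as those of Celli (2026), compare a wide network with its Gaussian limit on finitely many inputs. Here the number of inputs may exceed any fixed power of the width.

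**Random circuits.** Gowers (1996) and Hoory et al. (2005) show that random reversible circuits are almost $k$-wise independent. Chen et al. (2024) obtain circuit size linear in $k$ and deduce that complexity grows linearly with size. These works study random walks on groups. Our layers are not invertible, and we do not use a spectral gap.

**On sign networks.** The closest precedent is Das et al. (2020). The two-input chain for sign networks is theirs, as is the idea of contracting its odd part. Lemma A.1 reworks their analysis so that it is uniform in depth. The scheme of passing from pairs to many inputs through separated configurations is taken from Kozdoba and Mannor (2026), who do not consider finite networks, rates or learning.

**Tools.** Comparing two posterior draws, and bounding learning curves by entropy, go back at least to Haussler et al. (1994). The order $n/k$ for a perceptron on random inputs was computed by Opper and Haussler (1991). Our bound for fixed inputs is an integration by parts in the style of the van Trees inequality (Gill and Levit, 1995). It uses the logarithmic-barrier Hessian, whose derivative we bound as in the strong self-concordance of Laddha et al. (2020). It also uses Maurey's sampling argument (Pisier, 1981).

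## 3 Notation and preliminaries

For $x\in\{\pm1\}^n$ let
$$h_0(x)=x,\qquad h_\ell(x)=\operatorname{sgn}\big(W_\ell h_{\ell-1}(x)\big)\quad(1\le\ell\le L),\qquad f(x)=\operatorname{sgn}\langle w_{\rm out},h_L(x)\rangle .$$
The entries of $W_\ell\in\mathbb R^{n\times n}$ and $w_{\rm out}\in\mathbb R^n$ are i.i.d. $\mathcal N(0,1)$, and $\operatorname{sgn}0=1$. There are $N=n^2L+n$ weights. Almost surely every layer is an odd function on the cube. We therefore call a tuple of inputs *admissible* if no two are equal or antipodal.

We use the following standard facts.

- **(F1)** The predictors $u\mapsto\operatorname{sgn}\langle\alpha,u\rangle$ on $\mathbb R^m$ realise at most $(k+1)^m$ labellings of $k$ points.
- **(F2)** Given $n$ i.i.d. labelled examples, the empirical errors of all these predictors are within $\epsilon$ of their true errors, except with probability $8(n+1)^me^{-n\epsilon^2/32}$ (Devroye et al., 1996, Theorem 12.5).
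- **(F3)** If a class of $\pm1$ functions has VC dimension at most $D$, then $\mathbb E\sup_g\frac1k\sum_j\sigma_jg(x_j)\le C\sqrt{D/k}$ for fixed $x_j$ and independent fair signs $\sigma_j$ (Vershynin, 2018, Section 8.3).
- **(F4)** Let $w\sim\mathcal N(0,I_n)$, and let $U$ be a smooth vector field that is polynomially bounded together with its derivatives. Then $S=\langle w,U\rangle-\operatorname{div}U$ satisfies $\mathbb ES^2=\mathbb E\|U\|^2+\mathbb E\operatorname{tr}\big((DU)^2\big)$ (Nualart, 2006, Proposition 1.3.1).

The letters $c,C$ denote positive absolute constants, which may differ between statements. **Every statement about $f$ assumes $n\ge C$ and $L\ge C\log n$.** We have not optimised constants.

## 4 Results

For two points of the cube let $\rho=\langle y,y'\rangle/n$ and $v(y,y')=(1-|\rho|)/2$. Thus $v$ is the normalised Hamming distance from $y$ to the nearer of $\pm y'$. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. One layer therefore maps $v$ to
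$$v^+=\frac{\min(B,\,n-B)}{n},\qquad B\sim\mathrm{Bin}\big(n,q(v)\big),\qquad q(v)=\frac2\pi\arcsin\sqrt v. \tag{1}$$
Since $q(v)\asymp\sqrt v$, small positive distances are repelled from zero. The main theorem turns this two-point effect into a statement about nearly $N$ points. Write
$$\Delta(k)=\exp\Big(-\frac{cN}{k\log(nk)}\Big)+e^{-cL}+e^{-c\sqrt n}.$$

**Theorem 4.1 (The range of independence).** *Let $x_1,\dots,x_k$ be admissible. Let $\delta$ be the total variation distance between the law of $(f(x_1),\dots,f(x_k))$ and the uniform law on $\{\pm1\}^k$.*

*(i) We have $\delta\le k\,\Delta(k)$.*

*(ii) In particular, if $L\le e^{c\sqrt n}$ and $k\le cN/\log^2N$, then $\delta\le3/N$.*

*(iii) If $k\ge CN\log N$, then $\delta\ge1-2^{-k/2}$.*

**Remark 4.2.** If $L$ is polynomial in $n$ and $L=\omega(\log n)$, part (i) gives error $n^{-\omega(1)}$ for all $k\le N/\log^3N$. The last two terms of $\Delta$ cannot be improved beyond their constants: two adjacent inputs already give $\delta\ge\max\{e^{-CL},e^{-C\sqrt n}\}$.

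Part (iii) is the classical counting bound. Part (i) follows by revealing the outputs one at a time and applying the next statement.

**Proposition 4.3 (One more output is unpredictable).** *Let $1\le k\le e^{c\sqrt n}$, and suppose $x_0\ne\pm x_j$ for $j=1,\dots,k$. Put $M=\mathbb E[f(x_0)\mid f(x_1),\dots,f(x_k)]$. Then*
$$1-\mathbb EM^2\ \ge\ \Big(1-e^{-cN/(k\log(nk))}-e^{-c\sqrt n}\Big)\Big(1-e^{-cL}-e^{-c\sqrt n}\Big).$$

**Sketch: two networks that agree on the data.** Reveal every hidden activation of $x_1,\dots,x_k$, and all the weights in the upper layers. Draw two networks independently from the resulting posterior and run $x_0$ through both. The correlation of their outputs bounds $\mathbb EM^2$. Once the two trajectories differ in a single neuron they are unlikely to meet again, and in the shared upper layers (1) decorrelates them. It remains to produce the first disagreement, which is a question about one neuron.

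**Theorem 4.4 (Leave-one-out error of a random halfspace).** *Let $y_0,\dots,y_m\in\mathbb R^n$ be unit vectors, let $1\le s\le m$, and let $0<d\le1$. Suppose that*

- *$|\langle y_0,y_j\rangle|\le1/2$ for all $j\ge1$, and*
- *$y_0$ is at distance at least $d$ from the span of any $s$ or fewer of $y_1,\dots,y_m$.*

*Let $z_j=\langle w,y_j\rangle$ with $w\sim\mathcal N(0,I_n)$. Then every $\Psi:\{\pm1\}^m\to\{\pm1\}$ satisfies*
$$\mathbb P\big(\operatorname{sgn}z_0\ne\Psi(\operatorname{sgn}z_1,\dots,\operatorname{sgn}z_m)\big)\ \ge\ \frac{d\,s}{1600\,m}.$$

**Sketch: moving inside a cell.** We build a vector field that is tangent, in a limit, to the $m$ observed hyperplanes, but crosses the hyperplane $z_0=0$. Its flow changes the hidden sign and preserves the observed ones. Its Gaussian divergence is small, so a definite amount of probability lies on both sides of $z_0=0$ within the same cells.

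**Sketch: from pairs to spans.** The chain (1) supplies the hypotheses of Theorem 4.4 with $s=1$, and the theorem then strengthens its own hypothesis. If a neuron's value on $y_0$ cannot be predicted from its values on $2s$ other points, the image of $y_0$ is far from the span of their images. One layer thus turns $(s,d)$ into $(2s,c\sqrt d)$, the same square-root repulsion as in (1). After $O(\log n)$ layers we have $s\asymp n/\log(nk)$ with $d$ constant.

**Consequences for learning.** Let $R(k)$ be the least expected test error of any learner given $k$ i.i.d. uniform inputs labelled by $f$. The test input is also uniform, and the learner knows the prior and has unlimited computation.

**Corollary 4.5 (Learning curve).** *For $1\le k\le e^{c\sqrt n}$ we have $R(k)\ge\frac12-\Delta(k)$, and*
$$c\,\min\Big\{1,\frac{N}{k\log(nk)}\Big\}\ \le\ R(k)\ \le\ \frac{N\log_2(k+2)}{2k}.$$

**Corollary 4.6 (Queries and compression).** *Let $L\le e^{c\sqrt n}$. Let $\mathcal H$ be a fixed class of $\pm1$ functions on the cube, of VC dimension at most $D$, where $D\ge1$. Then, for uniform $x$,*
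$$\mathbb E_f\,\sup_{g\in\mathcal H}\ \mathbb E_x[f(x)g(x)]\ \le\ C\sqrt{D/N}\,\log N .$$
*Hence constant expected correlation with $f$ requires $\Omega(N/\log^2N)$ adaptive yes/no queries of any kind, including membership queries. It also requires $\Omega(N/\log^3N)$ wires in a threshold circuit, even if the depth, wiring and weights are chosen with knowledge of $f$.*

## 5 Conclusions and Future Work

A deep sign network with Gaussian weights is almost independent on nearly as many inputs as it has weights. Its sample complexity and its threshold-circuit complexity therefore grow linearly with depth, up to logarithms, until depth $e^{c\sqrt n}$.

Three questions remain. First, a factor $\log^3N$ separates parts (ii) and (iii) of Theorem 4.1. Second, the theorem concerns inputs fixed in advance. Corollary 4.6 covers adaptive *learners*, but we have not treated adaptive *distinguishers*, or efficient ones with more than $N$ queries. Third, the proof needs discrete activations, because the exact real activations of $n$ inputs can determine a layer. Smooth networks in the chaotic phase will require a different conditioning.

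## A Proofs

We first treat two inputs, then one neuron, and then the distance to spans. These combine to give Proposition 4.3, from which the other statements follow. Set
$$\varepsilon_n=2e^{-\sqrt n/202},\qquad \ell_0=\lceil\log_{7/6}n\rceil,\qquad d_*=1/6400,\qquad c_*=d_*^4/128 .$$

**Lemma A.1 (Two inputs).** *Let $y,y'\in\{\pm1\}^n$ with $v=v(y,y')>0$.*

*(a) After one fresh layer, $v^+\ge\min\{7v/6,\,1/4\}$ except with probability $\varepsilon_n$.*

*(b) For a fresh network $F$ with $m\ge\ell_0$ hidden layers,*
$$|\mathbb EF(y)F(y')|\le\ell_0\varepsilon_n+(2/3)^{m-\ell_0}+3ne^{-n/72}.$$

*Proof.* (a) The function $q$ is increasing and concave on $[0,1/2]$, with $q(0)=0$, $q(1/4)=1/3$ and $q(1/2)=1/2$. Hence $q(v)\ge\frac43\min\{v,\frac14\}$. Since $v\ge1/n$, also $q(v)\ge2/(\pi\sqrt n)$. The Chernoff and Hoeffding bounds give
$$\mathbb P\big(B<\tfrac78nq(v)\big)\le e^{-nq(v)/128}\le e^{-\sqrt n/202},\qquad \mathbb P\big(B>\tfrac34n\big)\le e^{-n/8}.$$
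Outside these two events the claim follows from (1).

(b) Given the correlation $\rho$, the next value $n\rho^+$ is a sum of $n$ i.i.d. signs of mean $\mu(\rho)=\frac2\pi\arcsin\rho$. Let $u_j(\rho)$ be the expected correlation after $j$ layers. It is odd and bounded by one. The output neuron has the law of one coordinate of a further layer, so $\mathbb EF(y)F(y')=u_{m+1}(\rho)$.

For $\rho,t>0$ put $Q(\rho,t)=\mathbb P(\rho^+=t)-\mathbb P(\rho^+=-t)$. This is nonnegative because $\mu(\rho)\ge0$. By oddness,
$$u_{j+1}(\rho)=\sum_{t>0}Q(\rho,t)\,u_j(t),\qquad \sum_{t>0}t\,Q(\rho,t)=\mu(\rho). \tag{2}$$

Let $b_j$ be the maximum of $|u_j(\rho)|/\rho$ over the possible values $\rho\in(0,1/2]$, so that $b_0=1$. For these values $\rho\ge1/n$ and $\mu(\rho)\le2\rho/3\le1/3$. Hoeffding's bound gives $\mathbb P(\rho^+>1/2)\le e^{-n/72}$. Splitting the first sum in (2) at $t=1/2$ yields $b_{j+1}\le\frac23b_j+ne^{-n/72}$. Hence $b_j\le(2/3)^j+3ne^{-n/72}$.

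By (a), the correlation lies in $[-1/2,1/2]$ after $\ell_0$ layers, except with probability $\ell_0\varepsilon_n$. The Markov property completes the proof. ∎

**Proof of Theorem 4.4.**

*Step 1: the vector field.* Let $t=s/(3m)$ and $\varphi_0=(2\pi)^{-1/2}$, and fix $\eta>0$. Define
$$\omega_0(z)=\frac1{d^2}\Big(1+\frac{z^2}{t^2d^2}\Big),\qquad \omega_j(z)=\frac{t^2}{z^2+\eta^2}\quad(1\le j\le m).$$
For $0\le j\le m$ the function $\omega_j^{-1/2}$ is $(1/t)$-Lipschitz. Equivalently,
$$|\omega_j'|\le(2/t)\,\omega_j^{3/2}. \tag{3}$$
Writing $\omega_j$ for $\omega_j(z_j)$, set
$$A=I+\sum_{j=0}^m\omega_j\,y_jy_j^\top,\qquad U=A^{-1}y_0,\qquad a=\langle y_0,U\rangle .$$
Since $A\succeq I$, the field $U$ is smooth and bounded, with polynomially bounded derivatives. Moreover
$$a=U^\top AU=\|U\|^2+\sum_{j=0}^m\omega_j\langle y_j,U\rangle^2\le1. \tag{4}$$
The term $j=0$ gives $a\le1/\omega_0(z_0)$. For $j\ge1$, the $j$th term gives $|\langle y_j,U\rangle|\le\eta/t$ on the hyperplane $z_j=0$.

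*Step 2: its divergence.* Differentiating $A^{-1}$ gives
$$DU=-\sum_{j}\omega_j'\,\langle y_j,U\rangle\,A^{-1}y_jy_j^\top .$$
Put $r_j=(\omega_j'/\omega_j)\langle y_j,U\rangle$ and $\Pi_{ij}=\sqrt{\omega_i\omega_j}\;y_i^\top A^{-1}y_j$. Then $\operatorname{tr}((DU)^2)=\sum_{i,j}r_ir_j\Pi_{ij}^2$.

If $G$ has columns $\sqrt{\omega_j}\,y_j$, then $\Pi=G^\top(I+GG^\top)^{-1}G$. Thus $0\preceq\Pi\preceq I$, and every row of $\Pi$ has Euclidean norm at most one. Using $2r_ir_j\le r_i^2+r_j^2$ and (3),
$$\operatorname{tr}((DU)^2)\le\sum_jr_j^2\le\frac4{t^2}\sum_j\omega_j\langle y_j,U\rangle^2 .$$
Let $S=\langle w,U\rangle-\operatorname{div}U$. By (F4), (4) and $t\le2$,
$$\mathbb ES^2\le\frac4{t^2}\,\mathbb Ea\le\frac{4\varphi_0}{t^2}\int_{\mathbb R}\frac{dz}{\omega_0(z)}=\frac{4\pi\varphi_0d^3}{t}. \tag{5}$$

*Step 3: its flux through $z_0=0$.* Fix $w$ with $z_0=0$, and let $a_0=y_0^\top(A-\omega_0y_0y_0^\top)^{-1}y_0$. The Sherman–Morrison formula gives $a=a_0/(1+a_0/d^2)$. The ridge regression identity gives
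$$a_0=\min_{\alpha\in\mathbb R^m}\Big\{\Big\|y_0-\sum_{j\ge1}\alpha_jy_j\Big\|^2+\sum_{j\ge1}\frac{\alpha_j^2}{\omega_j}\Big\}.$$
Draw $J\subseteq\{1,\dots,m\}$ by including each $j$ independently with probability $p_j=\omega_j/(1+\omega_j)$. Since $1/p_j-1=1/\omega_j$, the expression in braces equals
$$\mathbb E_J\Big\|y_0-\sum_{j\in J}\frac{\alpha_j}{p_j}y_j\Big\|^2 .$$
The span hypothesis therefore gives $a_0\ge d^2\theta$, where $\theta=\mathbb P(|J|\le s\mid w)$. It follows that $a\ge d^2\theta/(1+\theta)\ge d^2\theta/2$.

Given $z_0=0$, each $z_j$ is Gaussian with variance at least $3/4$, so its density is at most $0.461$. Also $p_j\le t^2/(t^2+z_j^2)$. Hence
$$\mathbb E\big[|J|\bigm|z_0=0\big]\le0.461\,\pi tm\le s/2 .$$
By Markov's inequality $\mathbb E[\theta\mid z_0=0]\ge1/2$, and so
$$\mathbb E[a\mid z_0=0]\ge d^2/4. \tag{6}$$

*Step 4: combining.* If $\gamma$ is the Gaussian density, then $S\gamma=-\operatorname{div}(\gamma U)$. The divergence theorem on the two sides of $z_0=0$, together with (6), gives
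$$\mathbb E[S\operatorname{sgn}z_0]=2\varphi_0\,\mathbb E[a\mid z_0=0]\ge\varphi_0d^2/2 .$$
The prediction $\Psi$ is constant on each cell cut out by the hyperplanes $z_j=0$, $j\ge1$. Applying the divergence theorem to every cell, and using the last bound of Step 1, gives $|\mathbb E[S\Psi]|\le2m\varphi_0\eta/t$.

Let $p_{\rm err}$ be the error probability of $\Psi$. By Cauchy–Schwarz and (5),
$$\frac{\varphi_0d^2}2-\frac{2m\varphi_0\eta}t\ \le\ \mathbb E\big[S(\operatorname{sgn}z_0-\Psi)\big]\ \le\ \Big(4p_{\rm err}\cdot\frac{4\pi\varphi_0d^3}t\Big)^{1/2}.$$
Letting $\eta\downarrow0$ yields $p_{\rm err}\ge\varphi_0td/(64\pi)\ge ds/(1600m)$. ∎

Call a configuration $(y_0,\dots,y_k)$ in the cube *$s$-spread* if $v(y_0,y_j)\ge1/4$ for all $j\ge1$, and $y_0$ is at distance at least $d_*\sqrt n$ from the span of any $s$ or fewer of the other points. After division by $\sqrt n$, these are the two hypotheses of Theorem 4.4 with $d=d_*$.

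**Lemma A.2 (Doubling).** *Suppose a configuration is $s$-spread, with $s\ge1$. Let $s'$ be a positive integer with $s'\le\min\{2s,\ c_*n/\log(nk)\}$. Then its image under a fresh layer is $s'$-spread, except with probability $k\varepsilon_n+8e^{-2c_*n}$.*

*Proof.* By Lemma A.1(a), the pairwise condition fails with probability at most $k\varepsilon_n$.

Fix $J\subseteq\{1,\dots,k\}$ of size $m$, where $1\le m\le s'$. Apply Theorem 4.4 to $y_0$ and $(y_j)_{j\in J}$, with $\min\{s,m\}\ge m/2$ in place of $s$. Every predictor of a neuron's value on $y_0$ from its values on $J$ then has error at least $d_*/3200=2d_*^2$.

The $n$ neurons of the layer are i.i.d. examples of this prediction problem. By (F2), except with probability $8(n+1)^me^{-4c_*n}$, every halfspace predictor errs on at least $d_*^2n$ of them.

Write $y_j^+$ for the images. For any $\alpha$, each coordinate where $\operatorname{sgn}\sum_{j\in J}\alpha_jy_j^+$ differs from $y_0^+$ contributes at least one to $\|y_0^+-\sum_{j\in J}\alpha_jy_j^+\|^2$. So the distance from $y_0^+$ to this span is at least $d_*\sqrt n$.

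There are at most $(k+1)^{s'}$ sets $J$, and $((n+1)(k+1))^{s'}\le(nk)^{2s'}\le e^{2c_*n}$. A union bound finishes the proof. ∎

**Proof of Proposition 4.3.** We may assume $k\le e^{\sqrt n/2000}$. Set
$$T=\min\big\{\lfloor L/2\rfloor,\lfloor e^{\sqrt n/1000}\rfloor\big\},\qquad \ell_1=\ell_0+\lceil\log_2n\rceil,\qquad s_*=\Big\lfloor\frac{c_*n}{\log(nk)}\Big\rfloor .$$
For $C$ large we have $T\ge2\ell_1$ and $s_*\ge1$.

*Step 1: the configuration spreads.* By Lemma A.1(a), after $\ell_0$ layers $v(h_{\ell_0}(x_0),h_{\ell_0}(x_j))\ge1/4$ for all $j$, except with probability $\ell_0k\varepsilon_n$. The configuration is then $1$-spread. Let $\mathcal E$ be the event that $(h_\ell(x_j))_{j=0}^k$ is $s_*$-spread for every $\ell_1\le\ell\le T$. Repeated use of Lemma A.2 gives
$$\mathbb P(\mathcal E^c)\le T\,(k\varepsilon_n+8e^{-2c_*n}).$$

*Step 2: a second network.* Let $\mathcal G$ be generated by the vectors $h_\ell(x_j)$ with $\ell\le T$ and $1\le j\le k$, together with all weights above layer $T$. The outputs $f(x_1),\dots,f(x_k)$ are $\mathcal G$-measurable. Let $f'$ be a conditionally independent copy of the network given $\mathcal G$. By Jensen's inequality,
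$$\mathbb EM^2\le\mathbb E\big(\mathbb E[f(x_0)\mid\mathcal G]\big)^2=\mathbb E\,f(x_0)f'(x_0). \tag{7}$$

Prescribing the revealed activations imposes a separate constraint on each row of each $W_\ell$, $\ell\le T$. The row must lie in a given cell of the hyperplanes orthogonal to $h_{\ell-1}(x_1),\dots,h_{\ell-1}(x_k)$. Given $\mathcal G$, the rows are therefore independent Gaussians conditioned on their cells.

Consequently the two networks can be generated layer by layer. For each neuron up to layer $T$, independently draw $w\sim\mathcal N(0,I_n)$ for $f$, and then draw $w'$ for $f'$ from the Gaussian law conditioned on the cell of $w$. Above layer $T$ the networks share fresh weights.

Let $Y_\ell,Y'_\ell$ be the two trajectories of $x_0$. Fix $\ell<T$ and condition on the first $\ell$ layers of both networks. The coordinates of $Y_{\ell+1}$ and $Y'_{\ell+1}$ then disagree independently, each with probability
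$$\lambda_\ell=\mathbb E_{\rm cell}\big[\xi(1-\xi')+\xi'(1-\xi)\big].$$
Here $\xi$ and $\xi'$ are the probabilities, given the cell, that $\langle w,Y_\ell\rangle\ge0$ and that $\langle w,Y'_\ell\rangle\ge0$.

*Step 3: the trajectories separate.* If $Y_\ell=Y'_\ell$, then $\lambda_\ell=\mathbb E\,2\xi(1-\xi)\ge\mathbb E\min\{\xi,1-\xi\}$. The last quantity is the error of the best predictor based on the cell. If the configuration at layer $\ell$ is also $s_*$-spread, Theorem 4.4 gives
$$\lambda_\ell\ge\lambda:=\frac{d_*}{1600}\min\Big\{1,\frac{s_*}k\Big\}.$$
Conditioning successively on the layers yields
$$\mathbb P\big(\mathcal E\text{ holds and }Y_\ell=Y'_\ell\text{ for all }\ell\le T\big)\le e^{-n\lambda(T-\ell_1)}\le e^{-n\lambda T/2}.$$

*Step 4: they stay apart.* If $Y_\ell=Y'_\ell$, then $\lambda_\ell\le1/2$, so the next pair is antipodal with probability at most $2^{-n}$.

Now suppose $v(Y_\ell,Y'_\ell)>0$. With $\sigma=\xi+\xi'$,
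$$\xi(1-\xi')+\xi'(1-\xi)\ \ge\ \tfrac12\sigma(2-\sigma)\ \ge\ \tfrac12\min\{\sigma,2-\sigma\}.$$
Given the cell, a *single* $w$ separates $Y_\ell$ from $Y'_\ell$ with probability at most $\min\{\sigma,2-\sigma\}$. Averaging over cells gives $\lambda_\ell\ge q(1/n)/2\ge1/(\pi\sqrt n)$. Replacing $Y'_\ell$ by $-Y'_\ell$ gives the same bound for $1-\lambda_\ell$. So the next pair is equal or antipodal with probability at most $2e^{-\sqrt n/\pi}$.

Let $\beta=\mathbb P(v(Y_T,Y'_T)=0)$. On this event, either the trajectories never separated or one of the two transitions just considered occurred. Thus
$$\beta\le e^{-n\lambda T/2}+T\big(k\varepsilon_n+8e^{-2c_*n}+2e^{-\sqrt n/\pi}\big).$$
The second term is $e^{-\Omega(\sqrt n)}$, by the bounds on $T$ and $k$. If $T=\lfloor L/2\rfloor$, then $n\lambda T=\Omega\big(\min\{nL,\ N/(k\log(nk))\}\big)$. Otherwise $T\ge k$, and $n\lambda T=\Omega(n)$. In both cases
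$$\beta\le e^{-cN/(k\log(nk))}+e^{-c\sqrt n}.$$

*Step 5: the outputs decorrelate.* The shared part has at least $L/2$ hidden layers and is independent of $(Y_T,Y'_T)$. By Lemma A.1(b), when $v(Y_T,Y'_T)>0$ the conditional correlation of the two outputs is at most $\kappa:=e^{-cL}+e^{-c\sqrt n}\le1/2$. By (7), $\mathbb EM^2\le\beta+(1-\beta)\kappa$. Equivalently, $1-\mathbb EM^2\ge(1-\beta)(1-\kappa)$. ∎

**Proof of Theorem 4.1.** (i) Let $c_0$ be the constant of Proposition 4.3, and take $c=c_1:=c_0/2$ in $\Delta$. The claim is trivial if $k>e^{c_1\sqrt n}$, so assume otherwise.

Let $M_j=\mathbb E[f(x_j)\mid f(x_1),\dots,f(x_{j-1})]$. By the symmetry of $w_{\rm out}$, $M_1=0$. For $j\ge2$ the proposition gives
$$\mathbb EM_j^2\le e^{-c_0N/(k\log(nk))}+e^{-c_0L}+2e^{-c_0\sqrt n}\le2\Delta(k)^2 .$$
Coupling the outputs with fair bits one at a time gives $\delta\le\frac12\sum_j\mathbb E|M_j|\le k\Delta(k)$.

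(ii) Take $c\le\min\{1,c_1/4\}$. Then $k\le N$ and $\log(nk)\le2\log N$. For $C$ large, each of the three terms of $\Delta(k)$ from (i) is at most $N^{-2}$. Hence $\delta\le3/N$.

(iii) Once the earlier layers are fixed on the $k$ inputs, each of the $nL+1$ neurons has at most $(k+1)^n$ behaviours, by (F1). The output vector therefore takes at most $(k+1)^N$ values. This is at most $2^{k/2}$ when $k\ge CN\log N$. ∎

**Proof of Remark 4.2.** The first claim is immediate from part (i). For adjacent inputs we have $\rho=1-2/n$ and $\delta\ge u_{L+1}(\rho)/2$. Since $\mu(t)\ge2t/\pi$, induction in (2) gives $u_j(t)\ge(2/\pi)^jt$ for all $t>0$. This proves the bound $e^{-CL}$.

All terms of (2) are thus nonnegative. Keeping only $t=1$ gives $u_{L+1}(\rho)\ge(1-q_1)^n-q_1^n$, where $q_1=q(1/n)\le n^{-1/2}$. This proves the bound $e^{-C\sqrt n}$. ∎

**Proof of Corollary 4.5.** Let $M$ be the posterior mean of the test label, so that $R(k)=\frac12\mathbb E(1-|M|)$. Take $c\le c_0/2$. The test input is equal or antipodal to a training input with probability at most $k2^{1-n}$. For all other inputs Proposition 4.3 applies. As above, this gives
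$$\mathbb E|M|\le\sqrt2\,\Delta(k)+k2^{1-n}\le2\Delta(k),$$
which is the first claim.

Next, $1-|M|\ge(1-M^2)/2$. The proposition therefore also gives
$$R(k)\ge\tfrac1{16}\Big(1-e^{-c_0N/(k\log(nk))}-e^{-c_0\sqrt n}\Big).$$
Use $1-e^{-u}\ge\frac12\min\{1,u\}$. Here $\min\{1,u\}\ge1/k$, while $e^{-c_0\sqrt n}\le1/(4k)$ for large $n$. The second lower bound follows.

For the upper bound, let $H_j$ be the entropy in bits of the $j$th label, given the inputs and the earlier labels. By exchangeability $H_j$ is non-increasing. The count in Theorem 4.1(iii) gives $\sum_{j\le k+1}H_j\le N\log_2(k+2)$. The Bayes error of a bit is at most half its entropy, so $R(k)\le H_{k+1}/2\le N\log_2(k+2)/(2k)$. ∎

**Proof of Corollary 4.6.** Let $k=\lfloor cN/\log^2N\rfloor$, and draw $x_1,\dots,x_k$ uniformly and independently. For every $f$, Jensen's inequality gives
$$\sup_{g\in\mathcal H}\mathbb E_x[fg]\ \le\ \mathbb E_{x_1,\dots,x_k}\sup_{g\in\mathcal H}\frac1k\sum_jf(x_j)g(x_j).$$
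The tuple is admissible except with probability $k^22^{-n}\le1/N$. By Theorem 4.1(ii), replacing the labels with fair signs changes the expectation of the right side by at most $8/N$. Now (F3) gives the stated bound.

Once its coins are fixed, a learner making $D$ yes/no queries has at most $2^D$ possible outputs. These form a class of VC dimension at most $D$, which proves the query bound.

Finally, threshold circuits with at most $K$ wires have $(K+n)^{O(K)}$ possible wirings. By (F1), each wiring realises at most $(r+1)^{O(K)}$ labellings of $r$ points, with biases allowed. The VC dimension of this class is thus $O(K\log(K+n))$. Constant correlation forces $K=\Omega(N/\log^3N)$. ∎
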